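\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\def\mA{\mathcal{A}}
\def\mI{\mathcal{I}}
\def\mL{\mathcal{L}}
\def\mN{\mathcal{N}}
\def\mR{\mathcal{R}}
\def\mV{\mathcal{V}}
\def\md{\,\mathrm{d}}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\supp}{supp}

\title{A variational formula for the pseudospectra of generic\\ advection-diffusion and Volterra operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the exponential growth, as $h\to0$, of the resolvent norm of the elliptic operator $\mL_h=h^2\nabla\cdot a\nabla+hb\cdot\nabla+c+hq$ with smooth $a,b,c$ and Dirichlet conditions, on any bounded open set in any dimension. We consider the points $z$ at which an exponential weight makes $z-\mL_h$ semiclassically elliptic. These include every nonreal $z$ if $c$ is real and $a^{-1}b$ is a real gradient. For a class of Gaussian terms $q$, which may be smooth and arbitrarily small, we prove that $h\log\|(z-\mL_h)^{-1}\|$ converges in probability to the supremum of an explicit action over paths. This determines the limits of the $e^{-s/h}$-pseudospectra in that region. The supremum is an upper bound for every $q$, and the bound can be strict. For $h^2\Delta+hb\cdot\nabla$ with constant real $b$, it is the limit in measure without any randomness. We also find the limiting shape of the rescaled pseudospectra of Volterra operators. It is a disc for every continuous kernel with positive diagonal, and an explicit union of discs for almost every Gaussian perturbation of any continuous kernel.
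\end{abstract}

\section{Introduction}\label{sec:intro}
At the start of his study of semiclassical boundary value problems \cite{gal}, Jeffrey Galkowski observes,

\bigskip
\textit{For many non-normal operators, the size of the resolvent is a measure of spectral instability and is not connected to the distance to the spectrum.}
\bigskip

One would like to know what does determine that size. The standard test case \cite[\S12]{te} is the advection-diffusion operator with small diffusivity $h$ or, more generally,
\begin{align}
\mL_h=h^2\nabla\cdot a\nabla+hb\cdot\nabla+c+hq \label{L}
\end{align}
on a bounded open set $\Omega\subset\R^d$ with Dirichlet conditions. Its resolvent $\mR(z)=(z-\mL_h)^{-1}$ can be exponentially large in $1/h$ far from the spectrum. The level curves of the exponential rate then describe the pseudospectra
\begin{align*}
\sigma_\varepsilon(\mL_h)=\{z\in\C\mid\|\mR(z)\|>\varepsilon^{-1}\}.
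\end{align*}

The existing theory has three parts. (1) In one dimension, solutions of the differential equation give sharp estimates, as in the work of Reddy and Trefethen \cite{rt} for constant coefficients and of Bordeaux Montrieux \cite{bor} near the boundary of the range of the symbol. (2) Pseudomodes show where the resolvent norm exceeds every power of $1/h$, or $e^{1/(Ch)}$ for analytic coefficients \cite{dav,dsz,gal}. These constructions are local and come with no matching upper bound. (3) For real coefficients and real $z$ to the right of the spectrum, large deviations give the size of the Green's function \cite{fw}. This relies on positivity, which is lost for complex $z$. To our knowledge, the rate has not been determined for general drifts or general domains in dimension $d\ge2$.

More recently, Deng, Liu, and Xu \cite{dlx} gave a method for computing the pseudospectra of such operators without first replacing them by matrices. Their analysis puts the attainable relative error at about $\|\mR(z)\|$ times the machine epsilon, so at any fixed precision the exponential regime is soon out of reach. They also noticed that the pseudospectra of a Volterra operator not of convolution type look much like those of a Wiener--Hopf operator. A further plot appears in \cite{cx}. Here there are bounds for convolution kernels \cite{red} and an exact formula for the integration operator \cite{lt,ran}.

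This paper shows that in both problems the rate is typically given by a variational principle. For $a=I$, real $b$, and $c=0$, it reads
\begin{align}
h\log\|\mR(z)\|\longrightarrow\Phi(z)=\sup_{\gamma}\int_\gamma\Big(-\tfrac12\, b\cdot\mathrm{d}x-\Re\sqrt{z+\tfrac14|b|^2}\;|\mathrm{d}x|\Big), \label{formula}
\end{align}
where $\gamma$ runs over all paths in $\Omega$. Our results on \eqref{L} hold in an open set $U\subset\C$ defined in Section~\ref{sec:upper}, which is the complement of a real half-line if $c$ is real and $a^{-1}b$ is a real gradient.

(1) The supremum $\Phi$ bounds the rate for every $q$ (Theorem~\ref{thm:upper}). Our main result is that it equals the rate, with probability tending rapidly to one, when $q$ is a Gaussian Fourier series whose coefficients do not decay too fast (Theorem~\ref{thm:main}). This $q$ is independent of $h$ and may be smooth and arbitrarily small. No regularity of $\partial\Omega$ is needed.

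(2) For $h^2\Delta+hb\cdot\nabla$ with constant real $b$, the limit holds in measure with respect to $z$ without any randomness (Theorem~\ref{thm:const}).

(3) In general the randomness cannot be dropped, even for polynomial coefficients (Proposition~\ref{prop:exc}).

(4) For a Volterra operator $\mV$ with continuous kernel, $\log(1/\varepsilon)\,\sigma_\varepsilon(\mV)$ converges to a disc if the kernel is positive on the diagonal. For almost every kernel, in the Gaussian sense, it converges to an explicit union of discs (Theorem~\ref{thm:volt}).

The upper bound adapts known tools. These are Agmon's weights \cite{agm}, complex multipliers \cite{bh,krrs}, and the duality between paths and subsolutions of Hamilton--Jacobi equations \cite{fs}. The difficulty is the lower bound, because for complex $z$ the contributions of different paths can cancel. We use the fact that the derivative of the Green's function $G(x,y)$ with respect to $q(t)$ is $hG(x,t)G(t,y)$. A holomorphic function is rarely much smaller than its derivative, so $|G(x,y)|$ is typically at least $|G(x,t)G(t,y)|$, up to a subexponential factor. This inequality replaces positivity and lets us follow any path in short steps. Random potentials were used to count eigenvalues by Hager \cite{hag} and Sj\"ostrand \cite{sjo}, and the latter also applies complex analysis in the random variables. We select the steps by a sup-convolution, a device from viscosity solutions \cite{cil}.

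In all that follows, $a$, $b$, and $c$ are smooth on $\R^d$. The matrix $a$ is real, symmetric, and positive definite, while $b$, $c$, and $q\in C(\overline\Omega)$ may be complex. The domain of $\mL_h$ is $\{u\in H_0^1(\Omega)\mid\mL_hu\in L^2(\Omega)\}$, so its resolvent is compact. Norms are $L^2$ norms unless marked, and $\|\mR(z)\|=\infty$ on the spectrum. The dot product is bilinear, $|v|_a=(\bar v\cdot av)^{1/2}$, and $\osc\psi=\sup\psi-\inf\psi$. Square roots have nonnegative real part. Constants $C$ do not depend on $h$.

Section~\ref{sec:upper} defines $\Phi$ and proves the upper bound, and Section~\ref{sec:lower} proves the lower bound. Two deterministic examples follow in Section~\ref{sec:examples}. Section~\ref{sec:volt} treats Volterra operators, and Section~\ref{sec:closing} concludes.

\section{Weights, paths, and the upper bound}\label{sec:upper}
Put $\beta=\frac12a^{-1}b$ and $\kappa(x,z)=\sqrt{z-c+\beta\cdot a\beta}$. Completing the square gives
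\begin{align}
z-\mL_h=-(h\nabla+\beta)\cdot a(h\nabla+\beta)+\kappa^2+h\big(\tfrac12\nabla\cdot b-q\big). \label{square}
\end{align}
Passing to $e^{-\psi/h}(z-\mL_h)e^{\psi/h}$ replaces $h\nabla+\beta$ by $h\nabla+\beta+\nabla\psi$. We call a real function $\psi\in W^{1,\infty}(\Omega)$ a \emph{weight with margin $\delta$} at $z$ if
\begin{align*}
|\nabla\psi+\Re\beta|_a\le\Re\kappa-\delta\quad\text{almost everywhere in }\Omega.
\end{align*}
Let $U$ be the set of $z$ at which some weight has positive margin. It is open, and $\Re\kappa>0$ on $\overline\Omega\times U$.

If $c$ is real and $a^{-1}b=\nabla\phi$ with $\phi$ real and smooth, the weight $-\phi/2$ shows that
\begin{align*}
U=\C\setminus\big(-\infty,\ \max\nolimits_{\overline\Omega}(c-\beta\cdot a\beta)\big].
\end{align*}
If $a=I$, $c=0$, and $b$ is any real drift, the same weight shows that $U$ contains the exterior of a parabola, namely all $z$ with $\Re\sqrt{4z+\min|b|^2}>\|b-\nabla\phi\|_\infty$.

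The \emph{gain} of a polygonal path $\gamma$ in $\Omega$ is $\int\Gamma(\gamma(s),\dot\gamma(s))\md s$, where
\begin{align*}
\Gamma(x,v)=-\Re\beta(x)\cdot v-\Re\kappa(x,z)\,|v|_{a(x)^{-1}}.
\end{align*}
We define $\Phi(z)$ as the supremum of the gains of all such paths. Constant paths are allowed, so $\Phi\ge0$.

\subsection{The weighted estimate}
Let $P\in\C^d$ and $v\in\C$, and let $\eta\in\R^d$ satisfy $|\eta|_a\le\Re\kappa-\delta$ with $\delta>0$. Then
\begin{align}
\Re\Big\{\bar\kappa\Big[a(P+\eta v)\cdot\overline{(P-\eta v)}+\kappa^2|v|^2\Big]\Big\}\ge\delta\big(|P|_a^2+|\kappa|^2|v|^2\big). \label{pointwise}
\end{align}
Indeed, the two cross terms have a purely imaginary sum of modulus at most $2|\eta|_a|P|_a|v|$. The left-hand side is therefore at least
\begin{align*}
\Re\kappa\,\big(|P|_a^2+(|\kappa|^2-|\eta|_a^2)|v|^2\big)-|\eta|_a\big(|P|_a^2+(\Im\kappa)^2|v|^2\big),
\end{align*}
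which equals $(\Re\kappa-|\eta|_a)\big(|P|_a^2+(|\kappa|^2+|\eta|_a\Re\kappa)|v|^2\big)$.

\begin{lemma}\label{lem:weight}
Let $Z\subset U$ be compact. There are $C,h_0>0$ such that, if $h<h_0$, $z\in Z$, $\|q\|_\infty\le3h^{-1/2}$, and $\psi$ is a weight with margin $\delta\ge h^{1/4}$ at $z$, then $z\notin\sigma(\mL_h)$ and
\begin{align*}
\|e^{-\psi/h}\mR(z)e^{\psi/h}\|\le C/\delta.
\end{align*}
\end{lemma}
\begin{proof}
For $u$ in the domain, put $v=e^{-\psi/h}u$ and $f=e^{-\psi/h}(z-\mL_h)u$. Let $D=h\nabla+i\Im\beta$ and $\eta=\nabla\psi+\Re\beta$. By \eqref{square}, for every $w\in H_0^1(\Omega)$,
\begin{align*}
\int f\bar w=\int a(Dv+\eta v)\cdot\overline{(Dw-\eta w)}+\big(\kappa^2+O(h^{1/2})\big)v\bar w.
\end{align*}
Take $w=\kappa v$, so that $Dw=\kappa Dv+O(h)v$. Then \eqref{pointwise} gives
\begin{align*}
(\delta-Ch^{1/2})\int\big(|Dv|_a^2+|\kappa|^2|v|^2\big)\le\|f\|\,\|\kappa v\|.
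\end{align*}
Since $|\kappa|$ is bounded below, $\|v\|\le C\|f\|/\delta$. In particular $z$ is not an eigenvalue, and the spectrum consists of eigenvalues only.
\end{proof}

\subsection{The best weight}
The bound on $\|\mR(z)\|$ that a weight supplies is $Ce^{\osc\psi/h}$. The next lemma optimizes it.

\begin{lemma}\label{lem:dual}
For $z\in U$, $\Phi(z)$ is the infimum of $\osc\psi$ over the weights with positive margin. The function $\Phi$ is continuous on $U$. If $\Phi(z)>0$, then $\Phi(z-s)>\Phi(z)$ for small $s>0$.
\end{lemma}
\begin{proof}
A weight with margin $\delta$ satisfies $\nabla\psi\cdot v\ge\Gamma(x,v)+\delta|v|_{a^{-1}}$ almost everywhere. Let $\gamma$ be a path from $y$ to $x$, of length $|\gamma|$ in the metric $a^{-1}$. Integrating along almost every small translate of $\gamma$ and passing to the limit, we find
\begin{align}
\psi(x)-\psi(y)\ge\operatorname{gain}(\gamma)+\delta|\gamma|. \label{gain}
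\end{align}
Hence $\Phi\le\osc\psi$.

Conversely, let $\psi_*(x)\in[0,\Phi]$ be the supremum of the gains of paths ending at $x$. For each segment $[x,x']\subset\Omega$, the difference $\psi_*(x')-\psi_*(x)$ is at least the gain of the segment. Thus $\psi_*$ is locally Lipschitz and $\nabla\psi_*\cdot v\ge\Gamma(x,v)$ for all $v$ at almost every $x$, which says that $\psi_*$ has margin $0$. If $\psi_0$ has margin $\delta_0>0$, then $(1-s)\psi_*+s\psi_0$ has margin $s\delta_0$. Letting $s\to0$ proves the first claim.

The weight $\psi_0$ keeps the margin $\delta_0/2$ near $z$. By \eqref{gain}, paths of nonnegative gain then have bounded length, and continuity follows. Finally, $\partial\Re\kappa/\partial\Re z=\Re(1/(2\kappa))$ is bounded below by a positive constant, as is the length of a path with gain at least $\Phi(z)/2>0$. This gives the last claim.
\end{proof}

\begin{theorem}\label{thm:upper}
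Let $Z\subset U$ be compact and $\nu>0$. For all small $h$, all $z\in Z$, and all $q$ with $\|q\|_\infty\le3h^{-1/2}$, we have $h\log\|\mR(z)\|\le\Phi(z)+\nu$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:dual}, each point of $Z$ has a neighborhood on which a single weight has a fixed positive margin and oscillation below $\Phi(z)+\nu/2$. Take a finite subcover and apply Lemma~\ref{lem:weight}.
\end{proof}

\section{Randomization, local analysis, and the lower bound}\label{sec:lower}
We first describe the random term and show that it prevents cancellation (Section~\ref{sec:random}). We then estimate one short step (Section~\ref{sec:step}) and join the steps into a path (Section~\ref{sec:chain}). The scales involved are
\begin{align*}
\lambda=\log(1/h),\qquad r=h/\lambda,\qquad \ell=h\lambda^4.
\end{align*}

\subsection{The random term}\label{sec:random}
Choose $T$ with $\overline\Omega\subset[-T,T]^d$. Let $q_0\in C(\overline\Omega)$ be arbitrary, let $g_n,g_n'$ be independent standard real Gaussian variables, and put
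\begin{align}
q(x)=q_0(x)+\sum_{n\in\mathbb Z^d}s_n\Big(g_n\cos\frac{n\cdot x}{T}+g_n'\sin\frac{n\cdot x}{T}\Big), \label{model}
\end{align}
where, for some constant $C$,
\begin{align}
\sum_n s_n<\infty,\qquad s_n\ge C^{-1}e^{-C\log^2(2+|n|)}. \label{decay}
\end{align}
These conditions allow the $s_n$ to be arbitrarily small and to decay faster than every power, in which case the series is almost surely $C^\infty$. By Fernique's theorem \cite{bog},
\begin{align}
\mathbb P\big(\|q\|_\infty>h^{-1/2}\big)\le Ce^{-1/(Ch)}. \label{fernique}
\end{align}

Let $\chi(x)=\prod_{j=1}^d\exp\big(1-1/(1-x_j^2)\big)$ on $(-1,1)^d$ and $\chi=0$ elsewhere. This is a Gevrey function, with $|\hat\chi(\xi)|\le Ce^{-|\xi|^{1/3}}$. For $t\in\Omega$ put $\chi_t=\chi((\cdot-t)/r)$. The Fourier coefficients $\varphi_n$ of its $2\pi T$-periodization satisfy
\begin{align*}
B^2:=\sum_n|\varphi_n|^2s_n^{-2}\le C\sum_n e^{C\log^2(2+|n|)-(r|n|/T)^{1/3}}\le e^{C\lambda^2},
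\end{align*}
as one sees by splitting the sum at $|n|=r^{-2}$. Decompose the Gaussian vector $(g_n,g_n')$ along the unit vector $(\Re\varphi_n,-\Im\varphi_n)/(Bs_n)$. This yields
\begin{align}
q=\tilde q+\mu\chi_t, \label{split}
\end{align}
where $\mu$ is a real Gaussian variable that is independent of $\tilde q$ and has density at most $B\le e^{C\lambda^2}$.

\begin{lemma}\label{lem:cancel}
Fix $C_0>0$. Let $F$ be holomorphic and bounded by $e^{C_0/h}$ on the ball $\|q\|_\infty<3h^{-1/2}$ of $C(\overline\Omega)$. For $t\in\Omega$, let $\partial_tF$ be its derivative in the direction $\chi_t$. For small $h$, the event
\begin{align}
\|q\|_\infty\le h^{-1/2},\qquad|\partial_tF(q)|\ge e^{-C_0/h},\qquad|F(q)|\le e^{-\lambda^3}|\partial_tF(q)| \label{bad}
\end{align}
has probability at most $e^{-\lambda^3+C\lambda^2}$, uniformly in $F$ and $t$.
\end{lemma}
\begin{proof}
Condition on $\tilde q$ in \eqref{split}. The real $\mu$ with $\|q\|_\infty\le h^{-1/2}$ form an interval $J$ of length at most $2h^{-1/2}$, which we may suppose nonempty. The function $f(\mu)=F(\tilde q+\mu\chi_t)$ is holomorphic and bounded by $e^{C_0/h}$ in the disc of radius $2h^{-1/2}$ about the midpoint of $J$. Hence a Taylor polynomial $p$ of degree $N=O(1/h)$ satisfies
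\begin{align*}
|f-p|+|f'-p'|\le\tfrac12e^{-\lambda^3-C_0/h}\quad\text{on }J.
\end{align*}
If \eqref{bad} holds, then $p'(\mu)\ne0$ and $|p(\mu)|\le3e^{-\lambda^3}|p'(\mu)|$. Since $p'/p=\sum_j(\mu-\mu_j)^{-1}$, where $\mu_j$ are the roots of $p$, the point $\mu$ lies within $3Ne^{-\lambda^3}$ of a root. Such points have total length at most $6N^2e^{-\lambda^3}$. The bound on the density of $\mu$ finishes the proof.
\end{proof}

\subsection{One short step}\label{sec:step}
Fix $z\in U$ and a weight $\psi_0$ with margin $\delta_0>0$, and write $\mR=\mR(z)$. Although $\mR$ may be exponentially large, over distances of order $\ell$ it behaves like the resolvent with frozen coefficients.

\begin{lemma}\label{lem:step}
Let $\mN\subset\Omega$ be compact and let $h$ be small. Suppose that $\|q\|_\infty\le h^{-1/2}$, $t\in\mN$, $\ell/4\le|x-t|\le2\ell$, and $|\varphi-1|\le\lambda^{-1/2}$ on $\supp\chi_t$. Then
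\begin{align*}
\Big|\int\chi_x\,\mR(\chi_t\varphi)\Big|\ge h^{d+1}e^{\Gamma(t,x-t)/h}.
\end{align*}
\end{lemma}
\begin{proof}
Put $v=x-t$ and $\Gamma=\Gamma(t,v)$. In the formulas of this proof, $a$, $\beta$, and $\kappa$ are evaluated at $t$. The operator $-(h\nabla+\beta)\cdot a(h\nabla+\beta)+\kappa^2$ on $\R^d$ has the fundamental solution
\begin{align*}
G(y)=\frac{e^{-\beta\cdot y/h}}{(2\pi)^{d/2}h^d\sqrt{\det a}}\Big(\frac\kappa s\Big)^{d/2-1}\mathrm K_{d/2-1}(\kappa s),\qquad s=\frac{|y|_{a^{-1}}}h.
\end{align*}
The Bessel function satisfies $\mathrm K_{d/2-1}(\zeta)=\sqrt{\pi/(2\zeta)}\,e^{-\zeta}(1+O(1/|\zeta|))$ for large $\zeta$ with $\Re\zeta>0$. Hence $|G(v)|\ge h^{-d}\lambda^{-C}e^{\Gamma/h}$, and $G(y)=G(v)(1+O(1/\lambda))$ when $|y-v|=O(r)$. It follows that $w=G*(\chi_t\varphi)$ satisfies
\begin{align}
\Big|\int\chi_xw\Big|\ge h^d\lambda^{-C}e^{\Gamma/h}. \label{frozen}
\end{align}

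To compare $w$ with $\mR(\chi_t\varphi)$, we build a weight adapted to $v$. Let $\delta=\lambda^{-4}$ and
\begin{align*}
\psi_1(y)=-\Big(\Re\beta+(\Re\kappa-2\delta)\frac{a^{-1}v}{|v|_{a^{-1}}}\Big)\cdot(y-t).
\end{align*}
This function has margin $2\delta$ at the point $t$, and so margin $\delta$ in the ball $B(t,h^{1/4})$. On $\supp\chi_x$ we have $\psi_1=\Gamma+O(h)$. Normalize $\psi_0(t)=0$ and put $\tau(y)=c_0(h^{1/4}-|y-t|)_+$, with $c_0>0$ so small that $\psi_0\pm\tau$ have margin $\delta_0/2$. Define
\begin{align*}
\psi=\max\big(\psi_0-\tau,\ \min(\psi_1,\psi_0+\tau)\big).
\end{align*}
Outside $B(t,h^{1/4})$ this equals $\psi_0$. Inside, its gradient is almost everywhere that of $\psi_1$ or $\psi_0\pm\tau$. Thus $\psi$ is a weight with margin $\delta$ on $\Omega$. Since $|\psi_1-\psi_0|\le C|y-t|$ near $t$, we have $\psi=\psi_1$ on $B(t,h^{1/2})$.

The function $e^{-\psi_1/h}G$ is integrable, so $e^{-\psi_1/h}w$ is the $L^2(\R^d)$ solution of the conjugated equation with constant coefficients. By \eqref{pointwise} applied to plane waves $e^{i\xi\cdot y/h}$, the symbol of that equation has modulus at least $\delta(1+|\xi|^2)/C$. Therefore
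\begin{align*}
\|e^{-\psi_1/h}(h\partial)^\alpha w\|\le C\delta^{-1}\|\chi_t\|,\qquad|\alpha|\le2.
\end{align*}
Let $\vartheta$ be a smooth cutoff at scale $h^{1/2}$, supported in $B(t,h^{1/2})$ and equal to $1$ on $B(t,h^{1/2}/2)$. The variation of the coefficients, the commutator with $\vartheta$, and the term $hq$ are all $O(h^{1/2})$ there, so
\begin{align*}
(z-\mL_h)(\vartheta w)=\chi_t\varphi+E,\qquad|E|\le Ch^{1/2}\,1_{B(t,h^{1/2})}\sum_{|\alpha|\le2}|(h\partial)^\alpha w|.
\end{align*}
Thus $\mR(\chi_t\varphi)=\vartheta w-\mR E$, and Lemma~\ref{lem:weight} gives
\begin{align*}
\Big|\int\chi_x\mR E\Big|\le Ce^{\Gamma/h}\|\chi_x\|\,\|e^{-\psi/h}\mR E\|\le Ch^{1/2}\delta^{-2}r^de^{\Gamma/h}.
\end{align*}
This is negligible compared with \eqref{frozen}.
\end{proof}

\subsection{The growth rate and the pseudospectra}\label{sec:chain}
We need one standard fact. If $(z-\mL_h)u=f$ with $f$ bounded, $\|q\|_\infty\le h^{-1/2}$, and $B(t,h)\subset\Omega$, then $u$ is $C^1$ in this ball and
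\begin{align}
\sup_{B(t,h/2)}\big(|u|+h|\nabla u|\big)\le C\Big(h^{-d/2}\|u\|_{L^2(B(t,h))}+\sup_{B(t,h)}|f|\Big). \label{interior}
\end{align}
This follows by rescaling to the unit ball and iterating the interior $W^{2,p}$ estimate for the real principal part \cite[Ch.~9]{gt}.

\begin{theorem}\label{thm:main}
Let $q$ be given by \eqref{model} and \eqref{decay}. For every $z\in U$ and $\nu>0$, and all small $h$,
\begin{align*}
\mathbb P\Big(\big|h\log\|(z-\mL_h)^{-1}\|-\Phi(z)\big|>\nu\Big)\le\exp\big(-\tfrac12\log^3(1/h)\big).
\end{align*}
In particular, for each $z\in U$, $h\log\|(z-\mL_h)^{-1}\|\to\Phi(z)$ almost surely along $h=1/n$.
\end{theorem}
\begin{proof}
By \eqref{fernique} we may work on the event $\|q\|_\infty\le h^{-1/2}$, where Theorem~\ref{thm:upper} gives the upper bound. Applying $z-\mL_h$ to a fixed test function shows that $\|\mR\|\ge1/C$, which settles the case $\Phi(z)=0$. We may assume $\nu<1$.

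\emph{The source.} Choose a polygonal path $\gamma$ with gain at least $\Phi(z)-\nu/3$, and let $y$ be its starting point. Choose $\rho>0$ so that the closed $2\rho$-neighborhood $\mN$ of $\gamma$ lies in $\Omega$. Put $f=\chi((\cdot-y)/h)$ and $u=\mR f$. Testing the equation against $f$ gives $\int f^2\le Ch^d\max_{\supp f}|u|$, so
\begin{align}
|u(y')|\ge1/C\quad\text{for some }y'\in\supp f. \label{start}
\end{align}
Fix $C_1>\osc\psi_0$ so large that every initial part of $\gamma$ has gain at least $1-C_1$. By Lemma~\ref{lem:weight} and \eqref{interior}, $|u|\le e^{C_1/h}$ on $\mN$.

\emph{The exceptional event.} For points $x,t$ of the grid $h^2\mathbb Z^d\cap\mN$, let
\begin{align*}
F_x(q)=\int\chi_x\mR f,\qquad\text{so that}\qquad\partial_tF_x(q)=h\int\chi_x\mR(\chi_tu).
\end{align*}
By Lemma~\ref{lem:weight}, each $F_x$ satisfies the assumptions of Lemma~\ref{lem:cancel} with $C_0=C_1+1$. There are $O(h^{-4d})$ pairs $(x,t)$. Together with \eqref{fernique}, the corresponding events \eqref{bad} have probability at most $e^{-\lambda^3/2}$. From now on we assume that none of them occurs.

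\emph{One step along the path.} Let $A>2C_1/\rho$ be a large constant, and for $p\in\gamma$ define
\begin{align*}
M(p)=\max_{t\in\mN}\big(h\log|u(t)|-A|t-p|\big).
\end{align*}
Cut $\gamma$ into straight segments $[p_j,p_{j+1}]$ of lengths between $\ell/2$ and $\ell$, with $p_0=y$, and put $v_j=p_{j+1}-p_j$. We claim that $M(p_j)\ge-C_1$ implies
\begin{align}
M(p_{j+1})\ge M(p_j)+\Gamma(p_j,v_j)-C\ell/A-2h\lambda^3, \label{claim}
\end{align}
where $C$ is independent of $A$, and $h$ is small depending on $A$.

Let $t$ attain the maximum in $M(p_j)$. Then $|u(t)|\ge e^{-C_1/h}$ and $|t-p_j|\le2C_1/A<\rho$, so $B(t,\rho)\subset\mN$. By maximality,
\begin{align*}
|u(t')|\le e^{A|t'-t|/h}|u(t)|\qquad\text{for all }t'\in\mN.
\end{align*}
If $B(t,h)$ meets $\supp f$, this and \eqref{start} give $|u(t)|\ge1/C_A$. In either case $|u|+|f|\le C_A|u(t)|$ on $B(t,h)$, and \eqref{interior} yields $h|\nabla u|\le C_A|u(t)|$ on $B(t,h/2)$.

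Let $\tilde t$ and $\tilde x$ be grid points nearest to $t$ and $t+v_j$. On $\supp\chi_{\tilde t}$ the function $\varphi=u/u(t)$ satisfies $|\varphi-1|\le C_A/\lambda\le\lambda^{-1/2}$. Lemma~\ref{lem:step} therefore gives
\begin{align*}
|\partial_{\tilde t}F_{\tilde x}|\ge h^{d+2}e^{\Gamma(\tilde t,\tilde x-\tilde t)/h}|u(t)|\ge e^{-C_0/h}.
\end{align*}
Since \eqref{bad} fails, $|F_{\tilde x}|>e^{-\lambda^3}|\partial_{\tilde t}F_{\tilde x}|$. As $\int\chi_{\tilde x}\le1$, there is a point $x'\in\supp\chi_{\tilde x}\subset\mN$ with
\begin{align*}
h\log|u(x')|\ge h\log|u(t)|+\Gamma(\tilde t,\tilde x-\tilde t)-h\lambda^3-(d+2)h\lambda.
\end{align*}
Moreover $|x'-p_{j+1}|\le|t-p_j|+Cr$ and $\Gamma(\tilde t,\tilde x-\tilde t)\ge\Gamma(p_j,v_j)-C\ell/A-Ch^2$. Using $x'$ in the maximum that defines $M(p_{j+1})$ proves \eqref{claim}.

\emph{Summation.} By \eqref{start}, $M(p_0)\ge-C_Ah$. There are $O(1/\ell)$ steps, so the errors in \eqref{claim} add up to at most $C/A+O(1/\lambda)$, and the terms $\Gamma(p_j,v_j)$ form a Riemann sum for the gain. Take $A$ large and then $h$ small. By induction, $M(p_j)$ is at least the gain of $\gamma$ up to $p_j$ minus $\nu/3$. This exceeds $-C_1$, so the induction continues to the end of $\gamma$. Hence
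\begin{align*}
\max_{\mN}|u|\ge e^{(\Phi(z)-2\nu/3)/h}.
\end{align*}
On the other hand, \eqref{interior} and $\|f\|\le Ch^{d/2}$ give $\max_{\mN}|u|\le C(\|\mR\|+1)\le C\|\mR\|$. This proves the lower bound. The last assertion follows from the Borel--Cantelli lemma.
\end{proof}

\begin{corollary}\label{cor:pseudo}
Let $q$ be as in Theorem~\ref{thm:main}, let $Z\subset U$ be compact, and let $s,\rho>0$. Put $\varepsilon=e^{-s/h}$ and $\Sigma_s=\{z\in U\mid\Phi(z)\ge s\}$. With probability $1-O(e^{-\lambda^3/2})$, every point of $\sigma_\varepsilon(\mL_h)\cap Z$ is within $\rho$ of $\Sigma_s$, and every point of $\Sigma_s\cap Z$ is within $\rho$ of $\sigma_\varepsilon(\mL_h)$.
\end{corollary}
\begin{proof}
The first statement follows from Theorem~\ref{thm:upper}, \eqref{fernique}, and the continuity of $\Phi$. By the last part of Lemma~\ref{lem:dual}, $\Sigma_s\cap Z$ is covered by finitely many discs of radius $\rho$ centered at points where $\Phi>s$. Apply Theorem~\ref{thm:main} at the centers.
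\end{proof}

\section{Deterministic examples}\label{sec:examples}
We now ask when the random term can be removed.

\subsection{Constant drift on an arbitrary domain}
Let $d_\Omega(x,y)$ be the infimum of the Euclidean lengths of the paths in $\Omega$ joining $x$ and $y$.

\begin{theorem}\label{thm:const}
Let $\Omega$ be bounded, open, and connected, and let $\mL_h=h^2\Delta+hb\cdot\nabla$ with constant $b\in\R^d$. Then $h\log\|\mR(z)\|$ converges in measure, on compact subsets of $U=\C\setminus(-\infty,-|b|^2/4]$, to
\begin{align*}
\Phi(z)=\sup_{x,y\in\Omega}\Big(\tfrac12\,b\cdot(y-x)-d_\Omega(x,y)\,\Re\sqrt{z+\tfrac14|b|^2}\Big).
\end{align*}
The two inclusions in Corollary~\ref{cor:pseudo} hold for all small $h$.
\end{theorem}
\begin{proof}
The expression for $\Phi$ is its definition, since $\beta$ and $\kappa$ are constant. By Theorem~\ref{thm:upper}, only the lower bound is needed. Take balls $B_x,B_y\subset\Omega$ of small radius $\rho$ about distinct points $x,y$. Put $D=d_\Omega(B_x,B_y)>0$ and
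\begin{align*}
F_h(\kappa)=\int_{B_x}(\kappa^2-h^2\Delta)^{-1}1_{B_y},\qquad w_h(\kappa)=h\log|F_h(\kappa)|+D\,\Re\kappa.
\end{align*}
The functions $w_h$ are subharmonic for $\Re\kappa>0$. Apply Lemma~\ref{lem:weight} to $h^2\Delta$ with the weight $-(\Re\kappa-\delta)\min(d_\Omega(\cdot,B_y),D)$. Since $\delta>0$ is arbitrary, $\limsup w_h\le0$ locally uniformly.

Schilder's theorem \cite[Ch.~3]{fw}, applied to Brownian paths in a thin tube around a nearly shortest path, gives for the Dirichlet heat semigroup
\begin{align*}
\liminf_{t\to0}\ t\log\int_{B_x}e^{t\Delta}1_{B_y}\ge-D^2/4.
\end{align*}
Write $(1-h^2\Delta)^{-1}=h^{-2}\int_0^\infty e^{-t/h^2}e^{t\Delta}\md t$ and keep only $hD/2\le t\le hD/2+h^2$. This shows that $w_h(1)\to0$. By the compactness theorem for subharmonic functions \cite[Theorem 4.1.9]{hor}, every sequence $h\to0$ has a subsequence along which $w_h$ converges in $L^1_{\rm loc}$ to a subharmonic $w\le0$ with $w(1)\ge\limsup w_h(1)=0$. The maximum principle forces $w\equiv0$. Hence $w_h\to0$ in $L^1_{\rm loc}$.

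By \eqref{square}, $|F_h(\kappa)|\le C\|\mR(z)\|e^{(b\cdot(x-y)/2+|b|\rho)/h}$ for $\kappa=\sqrt{z+|b|^2/4}$. Therefore
\begin{align*}
h\log\|\mR(z)\|\ge\tfrac12\,b\cdot(y-x)-d_\Omega(x,y)\,\Re\kappa-|b|\rho+w_h(\kappa)-Ch.
\end{align*}
A pair $x,y$ that is nearly optimal at one $z$ remains so nearby, and $\rho$ is arbitrarily small. A finite covering gives convergence in measure. In particular, every disc on which $\Phi>s$ meets $\sigma_{e^{-s/h}}(\mL_h)$ for all small $h$, and the inclusions follow as in Corollary~\ref{cor:pseudo}.
\end{proof}

For the two-dimensional example computed in \cite{dlx}, $\Omega=(-1,1)^2$ and $b=(0,-1)$, and we obtain $\Phi(z)=(1-\Re\sqrt{1+4z})_+$. The operator plotted there is $\mL_h/h$ with $h=0.05$.

\subsection{An exceptional operator}
Separation of variables conserves a momentum, which can prevent the solution from following the optimal path.

\begin{proposition}\label{prop:exc}
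Let $\Omega=(0,1)^2$, $a=I$, $b=(-4,-4)$, $c=8-(1+ix_2)^2$, and $q=0$. Then $0\in U$ and $\limsup_{h\to0}h\log\|\mR(0)\|<\Phi(0)=4-\sqrt2$.
\end{proposition}
\begin{proof}
Here $\kappa=1+ix_2$, the weight $\psi_0=2(x_1+x_2)$ has margin $1$, and $\mR(0)=e^{\psi_0/h}\mA^{-1}e^{-\psi_0/h}$ with $\mA=\kappa^2-h^2\Delta$. The best gain from $y$ to $x$ is $\psi_0(x)-\psi_0(y)-|x-y|$, with supremum $4-\sqrt2$. It is at most $4-\sqrt2-\rho$ unless $y\in Q=(0,\rho)^2$ and $x\in Q'=(1-\rho,1)^2$. Cut $\Omega$ into sufficiently small rectangles and apply Lemma~\ref{lem:weight} to $\mA$ with linear weights. This bounds $\mR(0)-1_{Q'}\mR(0)1_Q$ by $Ce^{(4-\sqrt2-\rho/2)/h}$. It remains to find $\rho,\nu>0$ with
\begin{align}
\|1_{Q'}\mA^{-1}1_Q\|\le Ce^{-(\sqrt2+\nu)/h}. \label{corner}
\end{align}

Let $f$ be supported in $Q$, and solve $\mA v=f$ on the strip $\R\times(0,1)$ with Dirichlet conditions. The coercivity in the proof of Lemma~\ref{lem:weight} gives existence. With truncated linear weights, it also gives $e^{\eta x_1/h}v\in L^2$ for $\eta=\pm2^{-1/2}$. After multiplication by $e^{\eta x_1/h}$ and a Fourier transform in $x_1$, the operator becomes $m^2-h^2\partial_2^2$, where $m=\sqrt{(\xi+i\eta)^2+\kappa^2}$ and $\xi\in\R$.

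The vectors $X=(\xi,-\Im m)$ and $Y=(\eta,\Re m)$ satisfy $X\cdot Y=-x_2$ and $|X|^2=|Y|^2-1+x_2^2$. The Cauchy--Schwarz inequality gives $(|Y|^2-1)(|Y|^2+x_2^2)\ge0$. Thus $\Re m\ge2^{-1/2}$, with equality only if $\xi=-x_2\eta$. Since $\Re m\to\infty$ as $|\xi|\to\infty$, there is a $\nu>0$ such that
\begin{align*}
\int_0^1\min(\Re m,1)\md x_2\ge2^{-1/2}+3\nu\qquad\text{for all }\xi.
\end{align*}
Repeat the proof of Lemma~\ref{lem:weight} in the variable $x_2$, with $\psi'=\nu-\min(\Re m,1)$. The constants are uniform in $\xi$ because $1/m$ and $\partial_2m$ are bounded. Using both signs of $\eta$, we obtain
\begin{align*}
\|e^{|x_1|/(\sqrt2h)}v\|_{L^2(x_2>1-\rho)}\le Ce^{-(2^{-1/2}+2\nu-3\rho)/h}\|f\|.
\end{align*}
The solution on the square is $\sum_{n\in\mathbb Z}\big(v(2n+x_1,x_2)-v(2n-x_1,x_2)\big)$, and $|2n\pm x_1|\ge1-\rho$ on $Q'$. Summing a geometric series gives \eqref{corner} with $\rho=\nu/4$.
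\end{proof}

\section{Extension to Volterra operators}\label{sec:volt}
Let $K$ be continuous and complex-valued on $[0,1]^2$, let $k(t)=K(t,t)$, and consider
\begin{align*}
(\mV u)(s)=\int_0^sK(s,t)u(t)\md t
\end{align*}
on $L^2(0,1)$. The spectrum is $\{0\}$, and $|z|$ plays the role of $h$. The counterpart of $\Phi$ is
\begin{align*}
H(w)=\int_0^1\big(\Re\,wk(t)\big)_+\md t.
\end{align*}
We write $z=he^{-i\theta}$ and keep the notation $\lambda$, $r$, and $\chi_t$, with $\chi_t$ now one-dimensional. In the next two proofs we absorb $e^{i\theta}$ into $K$. We denote by $\mV_0$ the Volterra operator with kernel $k(t)$, and by $\omega$ the modulus of continuity of $K$.

\subsection{Growth and amplification}
\begin{lemma}\label{lem:vupper}
As $z\to0$, $\log\|(z-\mV)^{-1}\|\le H(1/z)+o(1/|z|)$, uniformly in $\theta$.
\end{lemma}
\begin{proof}
Let $\delta>0$ and $\psi'=(\Re k)_++\delta$. The operator $(\mI-\mV_0/h)^{-1}-\mI$ has the Volterra kernel
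\begin{align}
h^{-1}k(t)\exp\Big(h^{-1}\int_t^sk\Big). \label{explicit}
\end{align}
After multiplication by $e^{(\psi(t)-\psi(s))/h}$ this is at most $Ch^{-1}e^{-\delta(s-t)/h}$, so the conjugated operator has norm at most $C/\delta$. The conjugated kernel of $(\mV-\mV_0)/h$ is bounded by
\begin{align}
h^{-1}\omega(s-t)e^{-\delta(s-t)/h}, \label{small}
\end{align}
whose integral over $s-t>0$ tends to $0$. A Neumann series now gives $\|(\mI-\mV/h)^{-1}\|\le C_\delta e^{\osc\psi/h}$ for small $h$, and $\delta$ is arbitrary.
\end{proof}

For the lower bound, put $F(x,y)=\int\chi_x(\mI-\mV/z)^{-1}\chi_y$.

\begin{lemma}\label{lem:vlower}
Fix $\theta$. If $\Re(e^{i\theta}k)>0$ on an interval $[y,x]\subset(0,1)$ with $y<x$, then
\begin{align*}
\liminf_{h\to0}h\log|F(x,y)|\ge\int_y^x\Re(e^{i\theta}k).
\end{align*}
\end{lemma}
\begin{proof}
Take $\delta>0$ so small that $\Re k\ge2\delta$ on $J=[y-r,x+r]$ for small $h$. Put $P(s)=\int_y^sk$, $\psi(s)=\Re P(s)-\delta(s-y)$, and $\|g\|_\psi=\sup_Je^{-\psi/h}|g|$. Let $f=\chi_y/\int\chi_y$. Then $(\mI-\mV/h)^{-1}f=f+v/h$, where $v=\mV f+\mV v/h$ vanishes to the left of $J$.

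Write $v=Y+E$ with $Y=\mV_0v/h$. Since $\psi'\ge\delta$, the bound \eqref{small} gives
\begin{align}
\|E-\mV f\|_\psi=o(1)\|v\|_\psi,\qquad\text{while}\qquad\|\mV f\|_\psi\le C. \label{E}
\end{align}
Solving $hY'=k(Y+E)$ with $Y(y-r)=0$, we find
\begin{align*}
Y(s)=me^{P(s)/h}-\frac1h\int_s^{x+r}e^{(P(s)-P(t))/h}kE\md t,\qquad m=\frac1h\int_Je^{-P/h}kE\md t.
\end{align*}
Hence $\|v-me^{P/h}\|_\psi\le C\|E\|_\psi$. Put $N=\|me^{P/h}\|_\psi=|m|e^{\delta(x+r-y)/h}$. By \eqref{E},
\begin{align}
\|v\|_\psi\le2N+C,\qquad\|v-me^{P/h}\|_\psi\le C+o(1)N. \label{profile}
\end{align}
In the integral for $m$, the contribution of $\mV f$ tends to $k(y)$, by the substitution $t=y+h\tau$ and dominated convergence. Therefore $m=k(y)+o(1)(1+N)$. If $N$ were bounded along a sequence, then $m\to k(y)\ne0$, contradicting the formula for $N$. So $N\to\infty$.

On $\supp\chi_x$, \eqref{profile} and $r=o(h)$ now give $v=me^{P(x)/h}(1+o(1))$, and $|me^{P(x)/h}|\ge e^{\psi(x)/h}$. Thus $|F(x,y)|\ge r^2e^{\psi(x)/h}$ for small $h$. Let $\delta\to0$.
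\end{proof}

\subsection{The limiting shape}
Let $\mathbb D(\tau)$ be the closed disc that has the segment $[0,\tau]$ as a diameter. Its nonzero points $\zeta$ are those with $\Re(\tau/\zeta)\ge1$. We define the compact set
\begin{align*}
S=\{0\}\cup\{\zeta\ne0\mid H(1/\zeta)\ge1\}=\bigcup_{E\subset[0,1]\text{ measurable}}\mathbb D\Big(\int_Ek\Big).
\end{align*}

\begin{theorem}\label{thm:volt}
As $\varepsilon\to0$, the sets $\log(1/\varepsilon)\,\sigma_\varepsilon(\mV)$ converge to $S$ in the Hausdorff distance in each of the following cases.

(1) $K$ is continuous and, for every $\theta$, the set $\{t\in(0,1)\mid\Re(e^{i\theta}k(t))>0\}$ is an interval or empty. In particular, if $k>0$ on $(0,1)$, the limit is the disc $\mathbb D(\int_0^1k)$.

(2) Almost surely, when $K$ is the random function given by \eqref{model} and \eqref{decay} on $[0,1]^2$, with any continuous mean. Here $S$ is formed from the diagonal of the random kernel.
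\end{theorem}
\begin{proof}
We first show that, for every rational $\theta$,
\begin{align}
\liminf_{n\to\infty}n^{-1}\log\|(e^{-i\theta}/n-\mV)^{-1}\|\ge H(e^{i\theta}). \label{ray}
\end{align}
This is clear if $H(e^{i\theta})=0$, since $\|(z-\mV)^{-1}\|\ge1/|z|$. In case (1) it follows from Lemma~\ref{lem:vlower}.

In case (2), fix rational points $0<y_1<x_1<\dots<y_l<x_l<1$ and let $h=1/n$. As in \eqref{split}, write $K=\tilde K+\mu\chi_{y_{j+1}}(s)\chi_{x_j}(t)$. The last term is a perturbation of rank one, and $F(x_j,y_{j+1})=0$ for small $h$ because $x_j<y_{j+1}$. By the Sherman--Morrison formula, $F(x_{j+1},y_1)$ is an affine function of $\mu$ with slope $z^{-1}F(x_{j+1},y_{j+1})F(x_j,y_1)$, and these two factors do not depend on $\mu$. Consequently
\begin{align*}
|F(x_{j+1},y_1)|\ge e^{-\lambda^3}|F(x_{j+1},y_{j+1})|\,|F(x_j,y_1)|
\end{align*}
except with probability at most $2e^{-\lambda^3+C\lambda^2}$, which is summable in $n$. Almost surely, then, for each rational $\theta$ and each choice of rational points, these inequalities hold for all large $n$. Exhaust the open set $\{\Re(e^{i\theta}k)>0\}$, up to arbitrarily small measure, by such intervals $[y_j,x_j]$. Lemma~\ref{lem:vlower} on each interval gives \eqref{ray}.

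Now put $\Lambda=\log(1/\varepsilon)$. The sets $\sigma_\varepsilon(\mV)$ contain $0$ and shrink to $\{0\}$. By Lemma~\ref{lem:vupper}, every nonzero $\zeta\in\Lambda\sigma_\varepsilon(\mV)$ satisfies $1<H(1/\zeta)+o(1)/|\zeta|$. So the rescaled sets are uniformly bounded and their limit points lie in $S$.

Conversely, the points $\zeta=|\zeta|e^{-i\theta}$ with rational $\theta$ and $H(1/\zeta)>1$ are dense in $S\setminus\{0\}$. For such a point put $z=e^{-i\theta}/\lceil\Lambda/|\zeta|\rceil$. By \eqref{ray}, $z\in\sigma_\varepsilon(\mV)$ for small $\varepsilon$, and $\Lambda z\to\zeta$. Since $S$ is compact, this finishes the proof.
\end{proof}

Part (1) accounts for the resemblance observed in \cite{dlx}. The kernel $e^{-10(s-1/3)^2-10(t-1/3)^2}$ used there gives a disc of diameter $\int_0^1e^{-20(t-1/3)^2}\md t\approx0.389$. The Wiener--Hopf operator on $[0,10]$, after reflection and rescaling, gives a disc of diameter $10$. For sufficiently smooth kernels with positive diagonal, the disc can also be deduced from Kalisch's theorem on similarity to a multiple of the integration operator \cite{kal}.

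For a real kernel whose diagonal changes sign, $S$ consists of two tangent discs with diameters $\int k_+$ and $\int k_-$. Here too there are exceptional kernels. For $K(s,t)=\sin4\pi t$ and $z=h$, formula \eqref{explicit} bounds the rate by $1/(2\pi)$, whereas $H(1)=1/\pi$.

\section{Conclusion}\label{sec:closing}
For second-order elliptic operators in the region $U$, and for Volterra operators, the best bound obtainable from an exponential weight is the true growth rate of the resolvent once a small smooth random term is present. The randomness is unnecessary for constant drifts, in the sense of convergence in measure, and for kernels with positive diagonal, but it cannot be omitted in general. Combined with the error estimate of \cite{dlx}, the formula indicates before any computation that about $\Phi(z)/(h\log2)$ bits of precision will be lost at the point $z$.

We have not determined the rate outside $U$. When some closed path has positive gain, $\Phi$ is infinite and a different formula is needed. Elliptic operators of higher order are not covered either.

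\begin{thebibliography}{99}
\small
\bibitem{agm} S. Agmon, \emph{Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations}, Princeton University Press, 1982.
\bibitem{bh} A. Bamberger and T. Ha Duong, \emph{Formulation variationnelle espace-temps pour le calcul par potentiel retard\'e de la diffraction d'une onde acoustique (I)}, Math. Methods Appl. Sci., 8 (1986), pp.~405--435.
\bibitem{bog} V. I. Bogachev, \emph{Gaussian Measures}, American Mathematical Society, 1998.
\bibitem{bor} W. Bordeaux Montrieux, \emph{Estimation de r\'esolvante et construction de quasimode pr\`es du bord du pseudospectre}, arXiv:1301.3102, 2013.
\bibitem{cx} X. Chen and K. Xu, \emph{Fast spectral methods for Volterra integral equations}, arXiv:2610.20206, 2026.
\bibitem{cil} M. G. Crandall, H. Ishii, and P.-L. Lions, \emph{User's guide to viscosity solutions of second order partial differential equations}, Bull. Amer. Math. Soc., 27 (1992), pp.~1--67.
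\bibitem{dav} E. B. Davies, \emph{Semi-classical analysis and pseudo-spectra}, J. Differential Equations, 216 (2005), pp.~153--187.
\bibitem{dsz} N. Dencker, J. Sj\"ostrand, and M. Zworski, \emph{Pseudospectra of semiclassical (pseudo-)differential operators}, Comm. Pure Appl. Math., 57 (2004), pp.~384--415.
\bibitem{dlx} K. Deng, X. Liu, and K. Xu, \emph{A continuous approach to computing the pseudospectra of linear operators}, arXiv:2405.03285, 2024.
\bibitem{fs} A. Fathi and A. Siconolfi, \emph{PDE aspects of Aubry--Mather theory for quasiconvex Hamiltonians}, Calc. Var. Partial Differential Equations, 22 (2005), pp.~185--228.
\bibitem{fw} M. I. Freidlin and A. D. Wentzell, \emph{Random Perturbations of Dynamical Systems}, 3rd ed., Springer, 2012.
\bibitem{gal} J. Galkowski, \emph{Pseudospectra of semiclassical boundary value problems}, arXiv:1211.3366, 2012.
\bibitem{gt} D. Gilbarg and N. S. Trudinger, \emph{Elliptic Partial Differential Equations of Second Order}, 2nd ed., Springer, 1983.
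\bibitem{hag} M. Hager, \emph{Instabilit\'e spectrale semiclassique d'op\'erateurs non-autoadjoints II}, Ann. Henri Poincar\'e, 7 (2006), pp.~1035--1064.
\bibitem{hor} L. H\"ormander, \emph{The Analysis of Linear Partial Differential Operators I}, 2nd ed., Springer, 1990.
\bibitem{kal} G. K. Kalisch, \emph{On similarity, reducing manifolds, and unitary equivalence of certain Volterra operators}, Ann. of Math., 66 (1957), pp.~481--494.
\bibitem{krrs} D. Krej\v{c}i\v{r}\'ik, N. Raymond, J. Royer, and P. Siegl, \emph{Non-accretive Schr\"odinger operators and exponential decay of their eigenfunctions}, arXiv:1605.02437, 2016.
\bibitem{lt} Y. Lyubich and D. Tsedenbayar, \emph{The norms and singular numbers of polynomials of the classical Volterra operator in $L_2(0,1)$}, Studia Math., 199 (2010), pp.~171--184.
\bibitem{ran} T. Ransford, \emph{The norm of the resolvent of the Volterra operator}, arXiv:2206.09937, 2022.
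\bibitem{red} S. C. Reddy, \emph{Pseudospectra of Wiener--Hopf integral operators and constant-coefficient differential operators}, J. Integral Equations Appl., 5 (1993), pp.~369--403.
\bibitem{rt} S. C. Reddy and L. N. Trefethen, \emph{Pseudospectra of the convection-diffusion operator}, SIAM J. Appl. Math., 54 (1994), pp.~1634--1649.
\bibitem{sjo} J. Sj\"ostrand, \emph{Eigenvalue distribution for non-self-adjoint operators with small multiplicative random perturbations}, arXiv:0802.3584, 2008.
\bibitem{te} L. N. Trefethen and M. Embree, \emph{Spectra and Pseudospectra}, Princeton University Press, 2005.
\end{thebibliography}
\end{document}
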